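# Sweeping Is Optimal for Non-Adaptive Beam Selection Under Independent Rayleigh-Mixture Multipath and Persistent Markov Blockage

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether activating several orthogonal beams at once improves beam selection when the transmitter gets no feedback and every beam may carry a signal. We compare an arbitrary sequence of precoders with the sweep that delivers the same energy to each beam, one beam at a time, with fractional dwell times allowed. For a stationary environment with i.i.d. Rayleigh-mixture gains, we prove that exhaustive search is exactly optimal among designs that divide their energy equally over the beams. It maximizes the probability that the strongest beam is in a reported list of $K$ beams, for every codebook size, every $K$ and every SNR.

We then let all beams change abruptly, any number of times. The beams are independent, the Rayleigh fading is renewed in each burst, and the mean powers are finite Markov chains whose transition matrices are totally positive of order two. Here the sweep attains at least the expected utility of the concurrent design, for every nondecreasing utility of the mean power at the deadline. For two-level blockage, this covers the probability of selecting a best beam. An example shows that the condition on the transitions cannot simply be dropped. The proofs rest on a comparison inequality for monotone functions of the moduli of complex Gaussian vectors, which needs no convexity and fails for real Gaussian vectors.

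## I. Introduction

### A. Context and Background

During initial access, a millimeter wave base station broadcasts a fixed sequence of training beams, and each user reports one or a few beam indices. The classical sequence is exhaustive search, which visits the beams one at a time. Ghatak [1] treated the task as best arm identification and proposed concurrent beam exploration (CBE). In CBE, half of the beams are active in each slot and the best index is decoded as in a Hamming code. The same work analyzed single-beam policies under one abrupt change, and left general change distributions and multiple changes for future study.

Concurrent activation probes each beam more often, but it divides the power and mixes the signals of different beams. We determine the net effect of this trade-off without approximating the received signal.

### B. Related Work

**On concurrent and coded beam training:** Beam groups have been built from linear block codes [2] and from Grassmannian packings [3]. For a given training overhead, Liu et al. [4] showed that exhaustive search outperforms hierarchical search when the training is long. Such results concern particular designs, error bounds or error exponents. Schemes that use feedback during training, such as [5], are outside our scope.

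**On optimal signal sets and selection rules:** If only one beam carries a signal, choosing the precoders is a signal design problem. For an unknown phase, Scholtz and Weber [6] showed that orthogonal signals are locally optimal, and Schaffner [7] found global optima in two dimensions. For a known phase, Mulgund [8] resolved the weak simplex conjecture. In these problems one signal is sent at a time, whereas in multipath all of them are superposed. When the populations are observed separately, the optimality of selecting the largest observation goes back to Bahadur and Goodman [9]. That theory optimizes the decision rule for given measurements.

**On Gaussian comparison inequalities:** The inequalities of Šidák [10] and Royen [11] concern intersections of symmetric convex sets. For complex vectors, Arias-de-Reyna [12] proved a product inequality for moments, which Barthe and Cordero-Erausquin [13] extended to plurisubharmonic functions. Mallat and Zeitouni [14] asked whether independence maximizes the expected sum of the $K$ largest squared coordinates. They record a counterexample of van Handel for real vectors. Bounds that lose a constant factor appear in [15], [16].

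### C. Motivation

We know of no published result that compares sweeping with all concurrent designs, at finite SNR, in a channel with many active and changing beams. There are two obstacles. First, interference couples the unknown gains. Second, when a beam can be both blocked and unblocked, the sublevel sets of its posterior probability need not be convex. The Gaussian correlation inequality then does not apply, even for $K=1$.

### D. Contributions and Organization

All results assume orthogonal beams and no feedback during training.

- For independent gains with unimodal laws and monotone scores, both defined below, every design is dominated by the sweep with the same per-beam energies (Theorem 1).
- For stationary, conditionally i.i.d., unimodal gains, exhaustive search maximizes the probability of listing the strongest beam among designs with equal energy per beam (Theorem 2).
- For independent, persistent Markov mean powers with block Rayleigh fading, sweeps maximize the expected utility at the deadline (Theorem 3). The number of changes is unrestricted.
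- For one upward change from a known power profile, again with block Rayleigh fading, sweeps are optimal for every joint law of the changed beam, the change time and the new power (Theorem 4).

Section II gives the model, and Section III proves the general comparison. Sections IV and V apply it to stationary and changing environments. Section VI contains examples, and Section VII states what remains open. The lemmas are proved in the appendices.

## II. System Model and Problem Statement

The base station has an orthonormal codebook $\mathbf f_1,\dots,\mathbf f_N$. Training consists of $B$ bursts, and burst $b$ has $T_b\ge0$ slots. In slot $t$ of burst $b$, the precoder is $\sum_i A_b(t,i)\mathbf f_i$, and its norm is at most one.

Let $h_{i,b}\in\mathbb C$ be the gain of beam $i$ in burst $b$, normalized by the noise level, and write $\mathbf h_i=(h_{i,1},\dots,h_{i,B})$. With $\mathbf a_{i,b}$ denoting column $i$ of $A_b$, the user receives

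$$
\mathbf y_b=\sum_{i=1}^N \mathbf a_{i,b}h_{i,b}+\mathbf n_b,\qquad \mathbf n_b\sim\mathcal{CN}(0,I). \tag{1}
$$

The noise vectors are independent of each other and of the channel.

A *design* is any choice of $A_1,\dots,A_B$ made before training. A randomized design is handled by conditioning on its realization. The *receiver* knows the design and the channel statistics, observes all complex samples, and reports a list $\mathcal L$ of $K$ beams. Receivers that measure only power, including that of CBE, are special cases.

The energy given to beam $i$ in burst $b$ is $E_{i,b}=\|\mathbf a_{i,b}\|^2$. The *matched sweep* transmits on beam $i$ alone, at full power, for $E_{i,b}$ slot durations of burst $b$. Its matched-filter outputs are

$$
X'_{i,b}=\sqrt{E_{i,b}}\,h_{i,b}+Z'_{i,b},\qquad Z'_{i,b}\ \text{i.i.d. }\mathcal{CN}(0,1). \tag{2}
$$

Since $\sum_iE_{i,b}\le T_b$, the matched sweep takes no more time than the design. Its dwell times may be fractional. If all the energies are equal, it is exhaustive search.

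We call a random vector in $\mathbb C^B$ *unimodal* if it has the law of

$$
(R_1D_1,\dots,R_BD_B), \tag{3}
$$

where the $D_b$ are i.i.d. uniform on the unit disc and $(R_1,\dots,R_B)$ is any nonnegative random vector independent of them. For $B=1$, this means a mixture of an atom at zero and a density that is nonincreasing in $|h|$.

A *Rayleigh mixture* is a vector whose entries, given some random variances, are independent zero-mean circular Gaussians. Every Rayleigh mixture is unimodal.

### A. Stationary Environment Problem

Take $B=1$ and drop the burst index. The gains are drawn once and stay fixed. Let $J=\arg\max_i|h_i|$, with ties broken uniformly at random. The problem is

$$
\mathrm P_1:\qquad \text{maximize } \mathbb P(J\in\mathcal L).
$$

For $K=1$, this is best beam identification. For $K>1$, it is the probability that the best beam survives into a later refinement stage.

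### B. Abruptly Changing Environment Problem

Beam $i$ has a random mean power $\mu_i(b)$ in burst $b$. We assume *block Rayleigh fading*: given all mean powers, the gains are independent with $h_{i,b}\sim\mathcal{CN}(0,\mu_i(b))$. For a nondecreasing utility $u\ge0$, such as the data rate, the problem is

$$
\mathrm P_2:\qquad \text{maximize } \mathbb E\sum_{i\in\mathcal L}u(\mu_i(B)).
$$

Taking $T_B=0$ allows changes after the last measurement.

## III. Comparison of a Concurrent Design with Its Sweep

### A. Rewards and Scores

We first put both problems in one form. Let $P_1,\dots,P_N$ be probability laws on $\mathbb C^B$, and let $Q_1,\dots,Q_N$ be finite nonnegative measures on $\mathbb C^B$. The *reward* of a design and a receiver is

$$
V=\sum_{i=1}^N\int \mathbb P(i\in\mathcal L\mid \mathbf h_1,\dots,\mathbf h_N)\,Q_i(d\mathbf h_i)\prod_{j\ne i}P_j(d\mathbf h_j). \tag{4}
$$

We use two instances of (4).

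- **Utility.** Suppose that the pairs $(\mathbf h_i,U_i)$ are independent, with $\mathbf h_i\sim P_i$ and $U_i\ge0$ integrable. For $Q_i(S)=\mathbb E[U_i\mathbf 1\{\mathbf h_i\in S\}]$, we get $V=\mathbb E\sum_{i\in\mathcal L}U_i$.
- **Distinguished beam.** Suppose that, given $J=j$, the gain vectors are independent with $\mathbf h_i\sim P_i$ for $i\ne j$. For $Q_j(S)=\mathbb P(J=j,\mathbf h_j\in S)$, we get $V=\mathbb P(J\in\mathcal L)$.

The *score* of beam $i$ at $\mathbf x\in\mathbb C^B$ is

$$
s_i(\mathbf x)=\frac{\int \kappa_i(\mathbf x,\mathbf h)\,Q_i(d\mathbf h)}{\int \kappa_i(\mathbf x,\mathbf h)\,P_i(d\mathbf h)},\qquad
\kappa_i(\mathbf x,\mathbf h)=\exp\Big(-\sum_b\big|x_b-\sqrt{E_{i,b}}\,h_b\big|^2\Big). \tag{5}
$$

In the utility instance, $s_i(\mathbf x)=\mathbb E[U_i\mid \mathbf X'_i=\mathbf x]$. We call $s_i$ *monotone* if it depends only on $|\mathbf x|^2:=(|x_1|^2,\dots,|x_B|^2)$ and is nondecreasing in each of these entries.

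### B. Removing the Interference

In the rest of this section, expectations are taken with independent $\mathbf h_i\sim P_i$. Define

$$
\mathbf v_{i,b}=\frac{\mathbf a_{i,b}}{\sqrt{E_{i,b}}},\qquad Z_{i,b}=\mathbf v_{i,b}^H\mathbf n_b,\qquad X_{i,b}=\sqrt{E_{i,b}}\,h_{i,b}+Z_{i,b}. \tag{6}
$$

If $E_{i,b}=0$, put $\mathbf v_{i,b}=0$ and let $Z_{i,b}$ be an auxiliary independent $\mathcal{CN}(0,1)$ variable.

The vector $\mathbf X_i$ is what the user would see of beam $i$ if all the other beams were cancelled, as in the single-user bound of multiuser detection [17]. It has the same law as $\mathbf X_i'$. However, the vectors $\mathbf X_1,\dots,\mathbf X_N$ are dependent, because they share the noise.

**Lemma 1.** *For every design and receiver,*

$$
V=\mathbb E\sum_{i\in\mathcal L}s_i(\mathbf X_i).
$$

*For the matched sweep, the same identity holds with $\mathbf X'_i$ in place of $\mathbf X_i$.*

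*Proof:* See Appendix A. ∎

### C. Removing the Dependence of the Noise

The next inequality is the main tool.

**Lemma 2.** *Let $(Z_{i,b})_{i\le N,\,b\le B}$ be a zero-mean circularly symmetric complex Gaussian vector with $\mathbf Z_i\sim\mathcal{CN}(0,I_B)$ for each $i$. The correlation between different $\mathbf Z_i$ is arbitrary. Let the $Z'_{i,b}$ be i.i.d. $\mathcal{CN}(0,1)$. If $\varphi_1,\dots,\varphi_N$ are bounded Borel functions on $[0,\infty)^B$, nondecreasing in each coordinate, then for every real $c$,*

$$
\mathbb E\Big(\sum_i\varphi_i(|\mathbf Z_i|^2)-c\Big)_+\ \ge\ \mathbb E\Big(\sum_i\varphi_i(|\mathbf Z'_i|^2)-c\Big)_+. \tag{7}
$$

*Proof:* See Appendix B. ∎

The complex structure is essential. With $B=1$, threshold indicators and $c=N-1$, (7) implies $\mathbb E\min_i|Z_i|^2\ge\mathbb E\min_i|Z_i'|^2$. Van Handel's example in [14] violates this for three real Gaussian variables.

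### D. Optimality of the Matched Sweep

**Theorem 1.** *Fix a design and $1\le K\le N$. Suppose that every $P_i$ is unimodal and every score $s_i$ is monotone. Then every receiver satisfies*

$$
V\ \le\ V_{\rm sw}:=\int_0^\infty\mathbb E\min\{K,S'_r\}\,dr,\qquad S'_r=\sum_i\mathbf 1\{s_i(\mathbf X'_i)>r\}. \tag{8}
$$

*The matched sweep attains $V_{\rm sw}$ by reporting the $K$ beams with the largest scores.*

*Proof:* The sum of the $K$ largest of the nonnegative numbers $c_1,\dots,c_N$ equals $\int_0^\infty\min\{K,\#\{i:c_i>r\}\}\,dr$. By Lemma 1, the stated rule therefore attains $V_{\rm sw}$, and every receiver for the design satisfies

$$
V\le\int_0^\infty\mathbb E\min\{K,S_r\}\,dr,\qquad S_r=\sum_i\mathbf 1\{s_i(\mathbf X_i)>r\}. \tag{9}
$$

We have $\mathbb ES_r=\mathbb ES'_r$ and $\min\{K,S\}=S-(S-K)_+$. It thus suffices to prove

$$
\mathbb E(S_r-K)_+\ge\mathbb E(S'_r-K)_+. \tag{10}
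$$

Write $h_{i,b}=R_{i,b}D_{i,b}$ as in (3), independently over $i$. For $\rho,x\ge0$, let $q(\rho,x,\cdot)$ be the quantile function of $|\rho D+\sqrt x|^2$, where $D$ is uniform on the unit disc. The area common to two discs is nonincreasing in the distance between their centers. Hence $q$ is nondecreasing in $x$ for $\rho>0$, and the same is immediate for $\rho=0$.

Given all the $R_{i,b}$ and $Z_{i,b}$, the variables $|X_{i,b}|^2$ are independent. By the rotation invariance of $D$, their conditional laws depend on $Z_{i,b}$ only through its modulus. So, for i.i.d. uniform variables $\omega_{i,b}$ on $(0,1)$ that are independent of everything else,

$$
\big(|X_{i,b}|^2\big)_{i,b}\ \overset{d}{=}\ \Big(q\big(\sqrt{E_{i,b}}\,R_{i,b},\,|Z_{i,b}|^2,\,\omega_{i,b}\big)\Big)_{i,b}.
$$

The same representation holds for $X'$, with $Z'$ in place of $Z$.

Now condition on all the $R_{i,b}$ and $\omega_{i,b}$. Since $s_i$ is monotone, the $i$-th indicator in $S_r$ becomes a nondecreasing function $\varphi_i$ of $|\mathbf Z_i|^2$. The $i$-th indicator in $S'_r$ becomes the same function of $|\mathbf Z'_i|^2$. Applying Lemma 2 with $c=K$ and averaging gives (10). ∎

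## IV. Best Beam Selection in the Stationary Environment

The objective of $\mathrm P_1$ is not a sum of independent utilities, since being the best beam depends on all the gains. We handle this by conditioning on the largest modulus.

**Theorem 2.** *Let $B=1$ and $1\le K\le N$.*

*(a) Suppose that the gains are independent and unimodal, with possibly different laws. Let $u\ge0$ be nondecreasing, with every $u(|h_i|)$ integrable. For every design and receiver, the matched sweep achieves at least the same value of $\mathbb E\sum_{i\in\mathcal L}u(|h_i|)$.*

*(b) Suppose that, given a latent variable $\Theta$, the gains are i.i.d. and unimodal. For every design with $E_i\le E$ for all $i$, and every receiver,*

$$
\mathbb P(J\in\mathcal L)\ \le\ \mathbb P(J\in\mathcal L_{\rm ES}).
$$

*Here $\mathcal L_{\rm ES}$ consists of the $K$ beams with the largest measured powers in an exhaustive search with energy $E$ per beam.*

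*Proof:* Consider a beam with energy $E$. Averaging $\kappa_i(x,h)$ over the phase of a gain of modulus $r$ gives $e^{-|x|^2}k(r,|x|)$, where

$$
k(r,x)=e^{-Er^2}I_0\big(2\sqrt E\,rx\big)
$$

and $I_0$ is the modified Bessel function. The power series of $I_0$ has nonnegative coefficients, so $v\mapsto\ln I_0(e^v)$ is convex. It follows that

$$
k(r',x')\,k(r,x)\ \ge\ k(r',x)\,k(r,x')\qquad(0\le r\le r',\ 0\le x\le x'). \tag{11}
$$

(a) Use the utility instance with $U_i=u(|h_i|)$, and let $\nu$ be the law of $|h_i|$. The score depends only on the modulus of its argument. For $0\le x\le x'$, the difference $s_i(x')-s_i(x)$ is a positive multiple of

$$
\iint_{r<r'}\big(u(r')-u(r)\big)\big(k(r',x')k(r,x)-k(r',x)k(r,x')\big)\,\nu(dr)\,\nu(dr').
$$

This is nonnegative by (11), so Theorem 1 applies.

(b) Additional single-beam measurements cannot hurt the receiver, so assume that $E_i=E$ for all $i$. Condition on $\Theta$ and on $t=\max_i|h_i|$. If $t=0$, every scheme succeeds with probability $K/N$.

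Let $t>0$. The index $J$ is uniform. Given $J$, the gains are independent and $h_J$ is uniform on the circle of radius $t$. Each other gain has the law $P^t$ obtained by conditioning the common law on $|h|<t$. Truncation preserves a radially nonincreasing density, so $P^t$ is unimodal.

We are now in the distinguished-beam instance, and all beams have the same score $s$. It satisfies

$$
\frac1{s(x)}=N\int\frac{k(|h|,|x|)}{k(t,|x|)}\,P^t(dh).
$$

By (11), the right side is nonincreasing in $|x|$. Hence $s$ is monotone and Theorem 1 applies.

Because the score is common to all beams, the list $\mathcal L_{\rm ES}$ attains $V_{\rm sw}$. This rule depends on neither $\Theta$ nor $t$. Averaging over both completes the proof. ∎

A design that divides $T$ full-power slots equally over the beams has $E=T/N$. Part (b) then compares it with the exhaustive search of the same length, whose receiver needs no knowledge of the channel law.

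The hypothesis of (b) covers i.i.d. Rayleigh and Bernoulli–Gaussian gains, with or without common shadowing. It also covers a Poisson number of Rayleigh paths with i.i.d. powers, placed independently and uniformly on the beams.

## V. Best Beam Selection in an Abruptly Changing Environment

### A. Any Number of Changes

Consider a Markov chain on finitely many power levels $m_1<m_2<\cdots$. Its initial law is arbitrary, and its transition matrices may vary with time. We call the chain *persistent* if each transition matrix $M$ is totally positive of order two:

$$
M(r,k)M(r',l)\ge M(r,l)M(r',k)\qquad(r<r',\ k<l). \tag{12}
$$

For two levels, with probabilities $p_b$ of moving up and $q_b$ of moving down, (12) says that $p_b+q_b\le1$. This holds for every sampled continuous-time two-state Markov chain. It also holds for a beam that moves once, in a given direction, at a time with an arbitrary distribution.

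**Lemma 3.** *Under block Rayleigh fading, if $\mu_i(\cdot)$ is a persistent chain and $U_i=u(\mu_i(B))$ with $u\ge0$ nondecreasing, then the score $s_i$ is monotone.*

*Proof:* See Appendix C. ∎

**Theorem 3.** *Assume block Rayleigh fading, and let $\mu_1(\cdot),\dots,\mu_N(\cdot)$ be independent persistent chains, with possibly different laws. For every design, receiver, list size $K$ and nondecreasing $u\ge0$, the matched sweep achieves at least the same value of $\mathbb E\sum_{i\in\mathcal L}u(\mu_i(B))$.*

*Proof:* Each $\mathbf h_i$ is a Rayleigh mixture and hence unimodal. The scores are monotone by Lemma 3. Apply Theorem 1 to the utility instance. ∎

**Corollary 1 (Blockage).** *In Theorem 3, suppose that all beams have the same two levels $g<G$, and let $K=1$. The matched sweep selects a beam of largest mean power at the deadline with at least the probability achieved by the design.*

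*Proof:* If $\hat\imath$ is the selected beam, this probability is

$$
\mathbb P(\mu_{\hat\imath}(B)=G)+\mathbb P(\mu_i(B)=g\text{ for all }i).
$$

The second term does not depend on the scheme. Apply Theorem 3 to the first, with $u(\mu)=\mathbf 1\{\mu\ge G\}$. ∎

### B. A Single Change with an Arbitrary Distribution

In the change model of [1], exactly one beam improves and becomes the best. The beams are then dependent, but the distinguished-beam instance applies.

**Theorem 4.** *Assume block Rayleigh fading with known initial mean powers $\mu_1,\dots,\mu_N$. Suppose that the only change is that beam $J$ has mean power $\mu^+\ge\mu_J$ in the bursts $b>t_{\rm c}$. Let $(J,t_{\rm c},\mu^+)$ have any known joint law. For every design, receiver and $K$, the matched sweep achieves at least the same value of $\mathbb P(J\in\mathcal L)$.*

*Proof:* Take $P_i=\mathcal{CN}(0,\mu_iI_B)$, which is unimodal. The score is

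$$
s_i(\mathbf x)=\mathbb E\left[\mathbf 1\{J=i\}\prod_{b>t_{\rm c}}\frac{1+E_{i,b}\mu_i}{1+E_{i,b}\mu^+}\exp\left(\frac{|x_b|^2}{1+E_{i,b}\mu_i}-\frac{|x_b|^2}{1+E_{i,b}\mu^+}\right)\right].
$$

It is monotone, because $\mu^+\ge\mu_i$ on $\{J=i\}$. Theorem 1 applies. ∎

This also yields a statement that involves no prior on the mean powers.

**Corollary 2 (Minimax optimality).** *Assume block Rayleigh fading with constant unknown mean powers, one of which is at least $G$ while the others are at most $g<G$. Consider designs with $E_{i,b}\le E$ for all $i,b$. The worst-case probability of omitting the best beam is minimized by exhaustive search with energy $E$ per beam and burst, reporting the $K$ largest total powers.*

*Proof:* The worst-case error is at least the average error when a uniformly chosen beam has power $G$ and the others have power $g$. Raise all energies to $E$ and apply Theorem 4 with $t_{\rm c}=0$. The scores are a common nondecreasing function of $\sum_b|x_b|^2$, so the stated rule minimizes this average error.

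Under exhaustive search, the total power of beam $i$ is $1+E\mu_i$ times a Gamma variable of shape $B$, independently over $i$. The error of the stated rule is therefore largest at these two-level profiles. ∎

## VI. Examples and Discussion

### A. Performance Comparison

Let the stationary gains be i.i.d. $\mathcal{CN}(0,1)$, with $K=1$ and $u(r)=r^2$. Under exhaustive search, the scores are $(1+EY_i)/(1+E)$, where the $Y_i$ are i.i.d. unit exponential variables. By Theorem 2(a), the largest expected gain over all designs with energy $E$ per beam is exactly

$$
1+\frac{E}{1+E}\sum_{j=2}^N\frac1j. \tag{13}
$$

Now let $N=2^m$, and consider CBE with the beams of each group added in phase. Its observations depend only on $\Pi\mathbf h$, where $\mathbf h=(h_1,\dots,h_N)$ and $\Pi$ projects onto the span of the constant vector and the $m$ binary-digit vectors. This projection has rank $m+1$, and $\Pi_{ii}=(m+1)/N$. Moreover,

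$$
\mathbb E\big[|h_i|^2\mid\Pi\mathbf h\big]=|(\Pi\mathbf h)_i|^2+1-\Pi_{ii}\le\Pi_{ii}\|\Pi\mathbf h\|^2+1-\Pi_{ii}.
$$

The expected gain of CBE is thus at most $1+m(m+1)/N$, for any receiver and any training length. For $N=64$, this bound is below $1.66$. The value (13) is $2.87$ at $E=1$ and tends to $4.74$ as $E$ grows.

### B. Concurrency Can Help Without Persistence

Let $N=2$ and $K=1$. In the first burst, the mean powers are independent and uniform on $\{0,G\}$. The second burst has no slots. In it, beam 1 keeps its level and beam 2 switches to the other level, which violates (12).

The selection matters only when the initial state is $(G,G)$ or $(0,0)$. The least error is therefore $(1-\tau)/4$, where $\tau$ is the total variation distance between the observations in these two states.

Use two slots with the precoder $(\mathbf f_1+\mathbf f_2)/\sqrt2$. The sufficient statistic is exponential with mean $1+2G$ or $1$, so $\tau=2e^{-1}G+o(G)$ as $G\to0$. For the matched sweep, it is a Gamma variable of shape two with scale $1+G$ or $1$, so $\tau=4e^{-2}G+o(G)$. Since $2e^{-1}>4e^{-2}$, the concurrent design is strictly better for small $G$.

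### C. System Design Insights

- Under the hypotheses of Theorems 2(a), 3 and 4, designing the training reduces to choosing dwell times. The objective (8) involves only independent single-beam statistics.
- A design whose columns are orthogonal within each burst is equivalent to its matched sweep. Such a design loses nothing.
- Beam groups remain useful when the hardware forbids short dwell times, for example when there are fewer slots than beams. In that case, (8) is an upper bound for every code.
- The analysis of CBE in [1] uses a Gaussian approximation of the received power and omits the cross terms between beams. Model (1) keeps these terms, and in the channels treated here CBE does not improve on its matched sweep.

## VII. Conclusion

For independent unimodal gains with monotone scores, no non-adaptive concurrent design outperforms the sweep with the same energies. This gives the exact optimality of exhaustive search among equal-energy designs in i.i.d. Rayleigh-mixture multipath. It also gives the optimality of sweeps under any number of persistent Markov changes.

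Our results do not cover feedback, nonorthogonal beams or general dependence between beams. For Markov chains with more than two levels, they concern expected utility rather than the probability of selecting the exact best beam. We also do not know whether Theorem 2(b) holds for every fixed amplitude profile with a random ordering and independent uniform phases.

## Appendix A: Proof of Lemma 1

Fix $i$, and put $\mathbf n_b^\perp=(I-\mathbf v_{i,b}\mathbf v_{i,b}^H)\mathbf n_b$. By (1) and (6),

$$
\mathbf y_b=\mathbf v_{i,b}X_{i,b}+\sum_{j\ne i}\mathbf a_{j,b}h_{j,b}+\mathbf n_b^\perp.
$$

Let $\xi$ collect the gains of the other beams, the vectors $\mathbf n_b^\perp$ and the receiver's randomization. Then $\mathbf 1\{i\in\mathcal L\}$ is a function of $(\mathbf X_i,\xi)$. Orthogonal components of white Gaussian noise are independent, so $\xi$ is independent of $\mathbf X_i$.

Replacing $P_i$ by $Q_i$ leaves the law of $\xi$ and this product structure unchanged. By (5), it multiplies the density of $\mathbf X_i$ by $s_i$. The $i$-th term of (4) therefore equals $\mathbb E[\mathbf 1\{i\in\mathcal L\}s_i(\mathbf X_i)]$. Summing over $i$ proves the identity. The matched sweep is the case $A_b=\operatorname{diag}(\sqrt{E_{i,b}})_i$ of the same argument. ∎

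## Appendix B: Proof of Lemma 2

We work with products of linear forms in Gaussian $L^2$, as in [12]. The passage from a subspace of polynomials to an integral follows the idea of the Berezin–Lieb inequality [18], [19]. Giving one space a different adapted basis for each of several filtrations is a device familiar from Diophantine approximation; see [20].

**Step 1: Reductions.** Replace $\varphi_i(\mathbf x)$ by its average over the cube $\mathbf x+[0,\eta]^B$. The average is bounded, continuous and nondecreasing, and it converges to $\varphi_i$ almost everywhere as $\eta\to0$. Each $|\mathbf Z_i|^2$ has a density. By dominated convergence, we may thus assume that the $\varphi_i$ are continuous.

Next, replace $Z$ by $\sqrt{1-\eta}\,Z+\sqrt\eta\,Z'$, with $Z'$ independent of $Z$. This preserves the law of each $\mathbf Z_i$. Letting $\eta\to0$ shows that we may assume a nonsingular covariance.

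Put $d=NB$, and let $\gamma(dz)=\pi^{-d}e^{-\|z\|^2}dz$ on $\mathbb C^d$. We can write $Z_{i,b}=\ell_{i,b}(z)$ with $z\sim\gamma$. The $d$ linear forms $\ell_{i,b}$ are linearly independent. For each fixed $i$, the forms $\ell_{i,1},\dots,\ell_{i,B}$ are orthonormal.

For $\alpha=(\alpha_1,\dots,\alpha_N)$ with $\alpha_i\in\mathbb N_0^B$, write

$$
\ell^\alpha=\prod_{i,b}\ell_{i,b}^{\alpha_{i,b}},\qquad|\alpha|=\sum_{i,b}\alpha_{i,b}.
$$

The polynomials $\ell^\alpha$ are linearly independent.

Fix $0<\varepsilon<1$. For $k\in\mathbb N_0^B$, define

$$
\Phi_i(z)=\varphi_i\big(\varepsilon|\ell_{i,1}(z)|^2,\dots,\varepsilon|\ell_{i,B}(z)|^2\big),\qquad
\hat\varphi_i(k)=\mathbb E\,\varphi_i(\varepsilon\Gamma_1,\dots,\varepsilon\Gamma_B),
$$

where the $\Gamma_b$ are independent Gamma variables of shape $k_b+1$ and scale one. These variables increase stochastically with their shapes, so $\hat\varphi_i$ is nondecreasing in each coordinate.

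**Step 2: One beam.** Fix $i$ and a real number $v$. We claim that every polynomial $p$ in the span of $\{\ell^\alpha:\hat\varphi_i(\alpha_i)\ge v\}$ satisfies

$$
\int\Phi_i|p|^2\,d\gamma\ \ge\ v\int|p|^2\,d\gamma. \tag{14}
$$

Choose unitary coordinates $w_1,\dots,w_d$ with $w_b=\ell_{i,b}$ for $b\le B$, and expand $p=\sum_\beta c_\beta w^\beta$. Each $\ell^\alpha$ is divisible by $\prod_{b\le B}w_b^{\alpha_{i,b}}$. Hence, if $c_\beta\ne0$, then $(\beta_1,\dots,\beta_B)$ dominates coordinatewise some $\alpha_i$ with $\hat\varphi_i(\alpha_i)\ge v$. By monotonicity, $\hat\varphi_i(\beta_1,\dots,\beta_B)\ge v$.

The function $\Phi_i$ depends only on the moduli of the coordinates $w_j$, so integration over their phases removes all cross terms. Under the probability measure $|w^\beta|^2d\gamma/\beta!$, the $|w_j|^2$ are independent Gamma variables of shape $\beta_j+1$. Therefore

$$
\int\Phi_i|p|^2\,d\gamma=\sum_\beta|c_\beta|^2\beta!\,\hat\varphi_i(\beta_1,\dots,\beta_B),\qquad
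\int|p|^2\,d\gamma=\sum_\beta|c_\beta|^2\beta!,
$$

and (14) follows.

**Step 3: All beams.** Fix a degree $n$, and set

$$
\mathcal S=\Big\{\alpha:|\alpha|=n,\ \sum_i\hat\varphi_i(\alpha_i)>c\Big\},\qquad W=\operatorname{span}\{\ell^\alpha:\alpha\in\mathcal S\}.
$$

For an orthonormal basis $(p_j)$ of $W$ in $L^2(\gamma)$, put $\Lambda(z)=\sum_j|p_j(z)|^2$. Any two such bases differ by a unitary matrix, so $\Lambda$ does not depend on the basis.

The space of all homogeneous polynomials of degree $n$ contains $W$ and has the orthonormal basis $z^\beta/\sqrt{\beta!}$, $|\beta|=n$. Extending $(p_j)$ to an orthonormal basis of that space gives

$$
0\le\Lambda(z)\le\sum_{|\beta|=n}\frac{|z^\beta|^2}{\beta!}=\frac{\|z\|^{2n}}{n!},\qquad \int\Lambda\,d\gamma=|\mathcal S|. \tag{15}
$$

For a fixed $i$, list $\mathcal S$ in nonincreasing order of $\hat\varphi_i(\alpha_i)$, and apply the Gram–Schmidt process to the $\ell^\alpha$ in this order. The unit vector produced at $\alpha$ satisfies (14) with $v=\hat\varphi_i(\alpha_i)$. Summing over $\alpha$ gives

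$$
\int\Phi_i\,\Lambda\,d\gamma\ \ge\ \sum_{\alpha\in\mathcal S}\hat\varphi_i(\alpha_i). \tag{16}
$$

The basis depends on $i$, but $\Lambda$ does not. We may therefore add (16) over $i$. Together with (15), this yields

$$
\int\Big(\sum_i\Phi_i-c\Big)_+\frac{\|z\|^{2n}}{n!}\,d\gamma
\ \ge\ \int\Big(\sum_i\Phi_i-c\Big)\Lambda\,d\gamma
\ \ge\ \sum_{|\alpha|=n}\Big(\sum_i\hat\varphi_i(\alpha_i)-c\Big)_+. \tag{17}
$$

**Step 4: Summing over the degree.** Multiply (17) by $\varepsilon^d(1-\varepsilon)^n$ and sum over $n\ge0$. On the left, the measure becomes $(\varepsilon/\pi)^de^{-\varepsilon\|z\|^2}dz$, under which $\sqrt\varepsilon\,z$ has law $\gamma$. We obtain

$$
\mathbb E\Big(\sum_i\varphi_i(|\mathbf Z_i|^2)-c\Big)_+\ \ge\ \mathbb E\Big(\sum_i\hat\varphi_i(\alpha_i)-c\Big)_+, \tag{18}
$$

where the $\alpha_{i,b}$ are now i.i.d. with $\mathbb P(\alpha_{i,b}=k)=\varepsilon(1-\varepsilon)^k$.

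Given $\alpha$, draw $Y_{i,b}$ and $\tilde Y_{i,b}$ independently, each as $\varepsilon$ times a Gamma variable of shape $\alpha_{i,b}+1$. Since

$$
\sum_{k\ge0}\varepsilon(1-\varepsilon)^k\,\frac{x^ke^{-x}}{k!}=\varepsilon e^{-\varepsilon x},
$$

each of the arrays $Y$ and $\tilde Y$ consists of i.i.d. unit exponential variables. Each thus has the law of $(|Z'_{i,b}|^2)$. Moreover,

$$
\mathbb E(Y_{i,b}-\tilde Y_{i,b})^2=2\varepsilon^2\,\mathbb E(\alpha_{i,b}+1)=2\varepsilon.
$$

We have $\hat\varphi_i(\alpha_i)=\mathbb E[\varphi_i(\tilde{\mathbf Y}_i)\mid\alpha,Y]$, and so

$$
\mathbb E\big|\hat\varphi_i(\alpha_i)-\varphi_i(\mathbf Y_i)\big|\le\mathbb E\big|\varphi_i(\tilde{\mathbf Y}_i)-\varphi_i(\mathbf Y_i)\big|.
$$

The right side tends to zero with $\varepsilon$, because $\varphi_i$ is bounded and uniformly continuous on compact sets and the two marginal laws are fixed. Hence the right side of (18) converges to the right side of (7). ∎

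## Appendix C: Proof of Lemma 3

This is the standard likelihood-ratio monotonicity of a hidden Markov filter [21]. We include the argument for completeness.

For nonnegative vectors indexed by the levels, write $\lambda\preceq\lambda'$ if

$$
\Delta_{kl}(\lambda,\lambda'):=\lambda(k)\lambda'(l)-\lambda(l)\lambda'(k)\ge0\qquad\text{for all }k<l.
$$

This relation is preserved by positive scaling and by taking coordinatewise products of ordered pairs. It is also preserved by a matrix $M$ satisfying (12), since the Cauchy–Binet formula gives

$$
\Delta_{kl}(\lambda M,\lambda'M)=\sum_{r<r'}\Delta_{rr'}(\lambda,\lambda')\big(M(r,k)M(r',l)-M(r,l)M(r',k)\big).
$$

The likelihood of level $m_k$ in burst $b$ depends on the observation only through $x=|X'_{i,b}|^2$. It is proportional to

$$
L_x(k)=\frac1{1+E_{i,b}m_k}\exp\Big(-\frac{x}{1+E_{i,b}m_k}\Big),
$$

and $L_x\preceq L_{x'}$ whenever $x\le x'$.

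The posterior law of $\mu_i(B)$ is obtained from the initial law by alternately multiplying by these likelihoods and applying the transition matrices, and then normalizing. So, if one sequence of measured powers is coordinatewise at most another, the corresponding posteriors satisfy $\lambda\preceq\lambda'$. For these probability vectors,

$$
\sum_k\big(\lambda'(k)-\lambda(k)\big)u(m_k)=\sum_{k<l}\Delta_{kl}(\lambda,\lambda')\big(u(m_l)-u(m_k)\big)\ge0.
$$

Hence the score is monotone. ∎

## References

[1] G. Ghatak, "Best arm identification based beam acquisition in stationary and abruptly changing environments," arXiv:2307.05023, 2023.

[2] Y. Shabara, C. E. Koksal, and E. Ekici, "Beam discovery using linear block codes for millimeter wave communication networks," *IEEE/ACM Trans. Netw.*, 2019.

[3] P. Khirwadkar, R. Rajamäki, and P. Pal, "Grassmannian-coded beamforming for mmWave channel sensing with unknown complex path gain," arXiv:2604.19904, 2026.

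[4] C. Liu, M. Li, S. V. Hanly, I. B. Collings, and P. Whiting, "Millimeter wave beam alignment: Large deviations analysis and design insights," arXiv:1611.04212, 2016.

[5] S.-E. Chiu, N. Ronquillo, and T. Javidi, "Active learning and CSI acquisition for mmWave initial alignment," arXiv:1812.07722, 2018.

[6] R. A. Scholtz and C. L. Weber, "Signal design for phase-incoherent communications," *IEEE Trans. Inf. Theory*, vol. 12, 1966.

[7] C. A. Schaffner, "The global optimization of phase-incoherent signals," Ph.D. dissertation, California Institute of Technology, 1968.

[8] A. Mulgund, "Stochastic domination of Gaussian maxima: A resolution of the weak simplex conjecture," arXiv:2607.14087, 2026.

[9] R. R. Bahadur and L. A. Goodman, "Impartial decision rules and sufficient statistics," *Ann. Math. Statist.*, vol. 23, 1952.

[10] Z. Šidák, "Rectangular confidence regions for the means of multivariate normal distributions," *J. Amer. Statist. Assoc.*, vol. 62, 1967.

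[11] T. Royen, "A simple proof of the Gaussian correlation conjecture extended to multivariate gamma distributions," arXiv:1408.1028, 2014.

[12] J. Arias-de-Reyna, "Gaussian variables, polynomials and permanents," *Linear Algebra Appl.*, vol. 285, pp. 107–114, 1998.

[13] F. Barthe and D. Cordero-Erausquin, "A Gaussian correlation inequality for plurisubharmonic functions," arXiv:2207.03847, 2022.

[14] S. Mallat and O. Zeitouni, "A conjecture concerning optimality of the Karhunen-Loeve basis in nonlinear reconstruction," arXiv:1109.0489, 2011.

[15] A. E. Litvak and K. Tikhomirov, "Order statistics of vectors with dependent coordinates, and the Karhunen–Loève basis," arXiv:1609.02126, 2016.

[16] M. Gao, Z. Ji, and C. Liu, "A correlation-gap bound for nonlinear Gaussian PCA," arXiv:2607.15035, 2026.

[17] S. Verdú, *Multiuser Detection*. Cambridge University Press, 1998.

[18] F. A. Berezin, "Covariant and contravariant symbols of operators," *Math. USSR-Izv.*, vol. 6, 1972.

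[19] E. H. Lieb, "The classical limit of quantum spin systems," *Commun. Math. Phys.*, vol. 31, 1973.

[20] G. Faltings and G. Wüstholz, "Diophantine approximations on projective spaces," *Invent. Math.*, vol. 116, 1994.

[21] W. S. Lovejoy, "Some monotonicity results for partially observed Markov decision processes," *Oper. Res.*, vol. 35, 1987.
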